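\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}

\title{Moment Conditions for Dynamic Panel Logit Models\\ with Two-Way Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies the dynamic logit model for small groups whose members have their own fixed effects and share an unrestricted effect in every period. We show that both sets of effects can be eliminated exactly. With four members and three periods after the initial condition, this is done by $4\times4$ determinants built from the one-way moment functions of Honor\'e and Weidner (2025). We find all moment conditions for this case; there are seventeen. One of the determinants gives point identification and root-$n$ estimation for every distribution of the effects, under a support condition that bounded regressors can satisfy. Under state dependence, groups of two admit no moment conditions in a panel of any length, although two members and two periods suffice in the static model. Groups of three admit none with three periods, but do in long enough panels.
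\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of state dependence when part of the unobserved heterogeneity changes freely over time. We observe many independent groups, each with a fixed number $J$ of members followed for a fixed number $T$ of periods. The outcomes obey a logit model with a lagged dependent variable, strictly exogenous regressors, a fixed effect for each member, and a fixed effect for each group in each period. We ask when both sets of effects can be differenced out, and whether what remains identifies the common parameters.

The economic reason to ask is that a time-invariant effect controls for only one source of spurious state dependence in the sense of Heckman (1981). A firm that exported to a market last year may do so again because entry costs are sunk (Roberts and Tybout, 1997), because it suits that market, or because its productivity has been high for some years. Firm-by-market effects absorb the second explanation, and firm-by-year effects absorb the third. The same structure arises for workers in a plant or products bought by a household.

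Econometrically, our starting point is a feature of the moment functions of Honor\'e and Weidner (2025), henceforth HW. Once rescaled, both of their three-period functions are linear in the same four functions of the time effects. Four members of a group therefore supply four linear equations with a common nonzero solution, and the determinant of this system has mean zero. We prove three main results. First, for $J=4$ and $T=3$, sixteen such determinants and one further function form a basis of all moment functions. Second, one determinant identifies the parameters and gives a root-$n$ consistent estimator, with no restriction on the fixed effects. Third, when there is state dependence, moment conditions exist for some $T$ if and only if $J\ge3$, and they exist for $T=3$ if and only if $J\ge4$.

In static models, two-way effects can be removed with two members and two periods. See Charbonneau (2017) for the logit and Jochmans (2017) for multiplicative models. Their differences can be read as $2\times2$ determinants, and our construction extends that idea. In the dynamic logit with one-way effects, Honor\'e and Kyriazidou (2000) match regressors across periods, which rules out time effects. Moment conditions that avoid matching are due to Kitazawa (2022) and HW. They are instances of functional differencing (Bonhomme, 2012), and have been counted and extended by Kruiniger (2020), Dobronyi, Gu, Kim and Russell (2021), Dano (2023), and Dano, Honor\'e and Weidner (2026). Kitazawa (2026) uses their linearity in transformed time effects to estimate time effects that are common to the whole population. In our setting the time effects are incidental parameters.

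Dynamic models with two-way or three-way effects have been estimated by bias correction, which requires all dimensions of the panel to grow (Fern\'andez-Val and Weidner, 2016; Hinz, Stammann and Wanner, 2021). Gueyap Kounga (2026) removes a time-varying social term by matching agents, and requires that term to be stable in the period after a transition. The closest general result is in Dano, Honor\'e and Weidner (2025), who give a counting condition that is sufficient for moment conditions to exist in dynamic logit models with general fixed effects. Such a condition cannot show that moment conditions fail to exist, nor that they identify the parameters. To our knowledge, the explicit two-way moment functions, the identification result and the impossibility results below are new.

Section~\ref{sec:model} presents the model and the differencing principle. Section~\ref{sec:four} derives all moment functions for $J=4$ and $T=3$, and Section~\ref{sec:id} treats identification and estimation. Section~\ref{sec:other} considers other panel dimensions and three-way effects. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendix.

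\section{Incidental parameter free moment conditions}\label{sec:model}

\subsection{Model and moment conditions}

We observe $n$ independent and identically distributed groups and drop the group index. Member $j\in\{1,\dots,J\}$ has outcomes $Y_{jt}\in\{0,1\}$ for $t=0,\dots,T$ and regressors $X_{jt}\in\R^K$ for $t\ge1$. Let $Y_0=(Y_{10},\dots,Y_{J0})$, and let $Y$ and $X$ collect the remaining outcomes and the regressors. The fixed effects are $A\in\R^J$ and $B\in\R^T$. Conditional on $(Y_0,X,A,B)$, the members are independent and
\begin{equation}\label{model}
\Pr\left(Y_{jt}=1\mid Y_{j,t-1},\dots,Y_{j1},Y_0,X,A,B\right)
=\Lambda\left(X_{jt}'\beta+Y_{j,t-1}\gamma+A_j+B_t\right),
\end{equation}
where $\Lambda(z)=e^z/(1+e^z)$. The joint distribution of $(Y_0,X,A,B)$ is unrestricted. In particular, $B_t$ may have any serial dependence. Like the regressors, it is strictly exogenous.

We write $\theta=(\beta,\gamma)$, with true value $\theta_0$, and $(\alpha,\lambda)$ for a realization of $(A,B)$. The probability of $Y=y$ implied by \eqref{model} is $p(y\mid y_0,x,\alpha,\lambda;\theta)$. For given $(y_0,x,\theta)$, a function $m:\{0,1\}^{J\times T}\to\R$ is a \emph{valid moment function} if
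\begin{equation}\label{valid}
\sum_y m(y)\,p(y\mid y_0,x,\alpha,\lambda;\theta)=0\qquad\text{for all }\alpha\in\R^J,\ \lambda\in\R^T .
\end{equation}
We say that moment conditions exist if there is a valid $m\ne0$.

\subsection{Differencing by determinants}

The following elementary fact turns moment functions that contain a nuisance parameter into one that does not.

\begin{lemma}\label{lem:det}
Let $c_1,\dots,c_d$ be independent integrable random row vectors in $\R^d$. If some $v\neq0$ satisfies $\E[c_j]\,v=0$ for all $j$, then the matrix with rows $c_1,\dots,c_d$ has expected determinant zero.
\end{lemma}

\begin{proof}
The determinant is linear in each row. By independence, its expectation is the determinant of the matrix with rows $\E[c_j]$, and $v$ lies in the null space of that matrix.
\end{proof}

We apply the lemma conditional on the fixed effects. The vector $v$ may then depend on them, since it does not appear in the determinant.

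\section{Moment functions for $J=4$ and $T=3$}\label{sec:four}

\subsection{The one-way moment functions as linear equations}

Consider one member and drop the index $j$. Let $x_{ts}=x_t-x_s$, let $I_{abc}$ be the indicator of $(y_1,y_2,y_3)=(a,b,c)$, and put
\[
g=e^\gamma,\qquad \sigma=\exp(x_{23}'\beta),\qquad \rho=\exp(x_{31}'\beta-y_0\gamma).
\]
Define the row vectors
\begin{equation}\label{rows}
\begin{aligned}
c^{(0)}&=\big(-I_{001}-I_{010}-I_{011},\ \ \sigma I_{001},\ \ \rho I_{100},\ \ g\sigma\rho I_{101}\big),\\
c^{(1)}&=\big(I_{010},\ \ g^{-1}\sigma I_{011},\ \ \rho I_{110},\ \ -\sigma\rho\,(I_{100}+I_{101}+I_{110})\big),
\end{aligned}
\end{equation}
which involve no fixed effects. Finally, let
\[
v(\lambda)=(1,\ s,\ r,\ rs)',\qquad s=e^{\lambda_2-\lambda_3},\qquad r=e^{\lambda_3-\lambda_1}.
\]

\begin{lemma}\label{lem:HW}
Let the rows \eqref{rows} be evaluated at the true parameters. Then $\E[c^{(q)}\mid Y_0,X,A,B]\,v(B)=0$ for $q\in\{0,1\}$.
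\end{lemma}

This is Lemma 1 of HW in a different arrangement. If $\lambda_t$ is added to the index, their function $m^{(0)}$ becomes $c^{(0)}v(\lambda)$, and their $m^{(1)}$ becomes $c^{(1)}v(\lambda)/(\sigma\rho rs)$. What matters for us is that the same vector $v(\lambda)$ serves for both functions and for all members.

\subsection{Eliminating the time effects}

Let $c_j^{(q)}$ be the row \eqref{rows} of member $j$. For $q=(q_1,\dots,q_4)\in\{0,1\}^4$, define
\begin{equation}\label{D}
D^{(q)}(y,y_0,x,\theta)=\det\begin{pmatrix}c_1^{(q_1)}\\ \vdots\\ c_4^{(q_4)}\end{pmatrix}.
\end{equation}
By Lemmas~\ref{lem:det} and~\ref{lem:HW}, these sixteen functions are valid.

Larger groups can be handled without enumerating quadruples. Let $C$ be the $J\times4$ matrix with rows $c_j^{(q_j)}$, and let $Z$ be any $J\times4$ matrix of functions of $(y_0,x)$. By the Cauchy--Binet formula, $\det(Z'C)$ is a weighted sum of the functions \eqref{D} over all quadruples. It is therefore valid, and it can be computed in $O(J)$ operations.

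\subsection{On the number of moment conditions}

The determinants \eqref{D} miss exactly one moment function. To display it, define for each member
\begin{align*}
P_0&=\{I_{001}+I_{011}+(1-g)I_{010}\}/\sigma, & Q_0&=-\rho\,(I_{100}+gI_{110})/\sigma,\\
P_1&=-(I_{001}+I_{011}), & Q_1&=\rho\,(I_{100}+I_{110}),\\
P_2&=\sigma\,(I_{001}+I_{011}/g), & Q_2&=-\sigma\rho\,\{I_{100}+I_{110}+(1-g)I_{101}\}.
\end{align*}
Reading each symbol as a column with one entry per member, let
\[
D^*=\det(P_1,P_2,Q_0,Q_1)+\det(P_0,P_1,Q_1,Q_2).
\]

\begin{theorem}\label{th:17}
Let $J=4$ and $T=3$. For every $(y_0,x,\theta)$, the functions $D^{(q)}$, $q\in\{0,1\}^4$, and $D^*$ are valid. If $\gamma\neq0$, then these seventeen functions are a basis of the space of valid moment functions.
\end{theorem}

The count holds at every value of the regressors, and hence also in the model without regressors.

\section{Identification}\label{sec:id}

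A valid determinant need not be informative. If two members have the same $q_j$, initial condition and regressors, and their effects are exchangeable, then \eqref{D} has mean zero at every $\theta$. A determinant also lacks the evident monotonicity that HW use for their one-way functions. We show that its sign can nevertheless be controlled if the two kinds of rows alternate and the members are ordered by their regressors.

In this section $J=4$ and $T=3$, and we fix
\[
q=(0,1,0,1),\qquad y_0^*=(0,0,1,1).
\]
Let $\Theta\subset\R^{K+1}$ be compact with $\theta_0$ in its interior, and let $\bar\gamma=\max_\Theta|\gamma|$. Write $x_{j,ts,k}$ for the $k$th component of $x_{j,ts}=x_{jt}-x_{js}$, and put $d_k(x)=\max_{j,l}|x_{j,23,k}-x_{l,23,k}|$. For $\nu\in\{-1,1\}^K$, let $\mathcal X_\nu$ be the set of $x$ such that
\begin{itemize}
\item[(a)] $(x_{j+1,23}-x_{j,23})'\beta\ge2\bar\gamma+1$ for $j=1,2,3$ and all $(\beta,\gamma)\in\Theta$;
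\item[(b)] for every $k$, $\ \nu_k(x_{j,21,k}-x_{j+1,21,k})\ge2d_k(x)$ for $j=1,2,3$, and $x_{1,21,k}\ne x_{4,21,k}$.
\end{itemize}
Condition (a) orders the members by the change in their index between periods 2 and 3. Given these changes, condition (b) restricts only the first-period regressors. Each $\mathcal X_\nu$ therefore has nonempty interior whenever the slopes in $\Theta$ lie in an open half-space through the origin, for example when one coefficient has a known nonzero sign. Binary variables are allowed among the other regressors.

Let $\overline D(\theta)$ be the expectation of $D^{(q)}(Y,y_0^*,x,\theta)$ under $\theta_0$, conditional on $Y_0=y_0^*$, $X=x$, $A=\alpha$ and $B=\lambda$.

\begin{lemma}\label{lem:sign}
Let $x\in\mathcal X_\nu$ and $\theta\in\Theta\setminus\{\theta_0\}$. For all $(\alpha,\lambda)$:
\begin{itemize}
\item[(i)] $\overline D(\theta)>0$ if $\gamma\ge\gamma_0$ and $\nu_k(\beta_k-\beta_{0k})\ge0$ for all $k$;
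\item[(ii)] $\overline D(\theta)<0$ if $\gamma\le\gamma_0$ and $\nu_k(\beta_k-\beta_{0k})\le0$ for all $k$;
\item[(iii)] $\partial\overline D(\theta_0)/\partial\gamma>0$, and $\nu_k\,\partial\overline D(\theta_0)/\partial\beta_k>0$ for all $k$.
\end{itemize}
\end{lemma}

Since these signs hold for every value of the fixed effects, they survive integration over any distribution. The lemma thus allows us to adapt the argument of HW, who also use $2^K$ sets of regressor values. Let $M(\theta)$ be the $2^K$-vector with components
\[
M_\nu(\theta)=1\{Y_0=y_0^*,\ X\in\mathcal X_\nu\}\;D^{(q)}(Y,Y_0,X,\theta).
\]

\begin{theorem}\label{th:id}
Suppose that $X$ is bounded and that $\Pr(Y_0=y_0^*,X\in\mathcal X_\nu)>0$ for every $\nu$. Then, for any distribution of the fixed effects:
\begin{itemize}
\item[(i)] $\theta_0$ is the only solution in $\Theta$ of $\E M(\theta)=0$, so $\theta_0$ is point identified;
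\item[(ii)] $G=\partial\,\E M(\theta_0)/\partial\theta'$ has rank $K+1$;
\item[(iii)] the GMM estimator based on $M$ and a positive definite weight matrix $W$ satisfies
\[
\sqrt n(\widehat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\ (G'WG)^{-1}G'W\Omega WG(G'WG)^{-1}\big),
\]
where $\Omega=\mathrm{Var}\,M(\theta_0)$.
\end{itemize}
\end{theorem}

The theorem covers $\gamma_0=0$, and $2^K$ support points of $X$ are enough. Unbounded regressors can be accommodated by intersecting the sets $\mathcal X_\nu$ with a large ball. The theorem does require $\beta_0\neq0$ and the presence of both initial states within a group.

The sets $\mathcal X_\nu$ use few of the observations, and their role is to guarantee identification. In practice one would add further moments, using all seventeen functions, all orderings of the members, and other instruments. Adding valid moments preserves (i) and (ii).

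\section{Other numbers of members and periods}\label{sec:other}

\subsection{Existence and impossibility of moment conditions}

The determinant needs four members, while the static model needs only two. The next result shows how far additional periods can replace members.

\begin{theorem}\label{th:exist}
Let $\gamma\ne0$, and let $y_0$, $x$ and $\beta$ be arbitrary.
\begin{itemize}
\item[(i)] If $J\le2$, no moment conditions exist for any $T$.
\item[(ii)] If $T\le2$, or if $J=T=3$, no moment conditions exist.
\item[(iii)] Moment conditions exist if $J\ge4$ and $T\ge3$, and if $J=3$ and $T\ge23$.
\end{itemize}
\end{theorem}

The smallest usable group thus has three members. For $J=3$, the proof reverses the order of elimination: it first removes the time effects and then takes a determinant across blocks of periods. We do not expect 23 to be minimal. The cases $J=3$, $4\le T\le22$, are the only ones that the theorem leaves undecided. We also have no analog of Theorem~\ref{th:id} for $J=3$.

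The negative results are not merely a limitation of GMM. A convexity argument in the spirit of Chamberlain (2010) turns them into a failure of identification.

\begin{corollary}\label{cor}
Let $(J,T)$ be as in part (i) or (ii) of Theorem~\ref{th:exist}. Suppose that $\gamma_0\ne0$ and that $X$ is bounded. Suppose also that, on some fixed ball, the conditional distribution of $(A,B)$ given $(Y_0,X)$ is at least a fixed positive multiple of Lebesgue measure. Then every $\theta$ in a neighborhood of $\theta_0$ is observationally equivalent to $\theta_0$.
\end{corollary}

Under these conditions, data on couples or twins cannot point identify state dependence in the presence of pair-by-period effects, however long the panel.

\subsection{Three-way fixed effects}

The construction can be iterated. Suppose that the index for exporter $i$ and destination $j$ is
\[
X_{ijt}'\beta+Y_{ij,t-1}\gamma+A_{ij}+B_{it}+B^*_{jt},
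\]
as in Hinz, Stammann and Wanner (2021), and that the pairs $(i,j)$ are conditionally independent. Let $c_{ij}$ be the row $c^{(0)}$ of pair $(i,j)$. For each of the 24 permutations $\pi$ of $\{1,2,3,4\}$, put
\[
C_{i\pi}=\mathrm{sgn}(\pi)\prod_{j=1}^4c_{ij,\pi(j)}.
\]

\begin{corollary}
With 24 exporters, four destinations and $T=3$, the $24\times24$ determinant $\det(C_{i\pi})$ is a nonzero function of the outcomes. At $\theta_0$ it has mean zero conditional on the initial conditions, the regressors and all three sets of effects.
\end{corollary}

\begin{proof}
We have $v_k(B_i+B_j^*)=v_k(B_i)v_k(B_j^*)$. For fixed $i$, apply Lemma~\ref{lem:det} to the four rows $(c_{ij,k}v_k(B_j^*))_k$ and the vector $v(B_i)$. This shows that $\sum_\pi C_{i\pi}\prod_jv_{\pi(j)}(B_j^*)$ has conditional mean zero. The weights on $C_{i\pi}$ are positive and do not depend on $i$, so Lemma~\ref{lem:det} applies again. The possible values of $c^{(0)}$ span $\R^4$. Hence those of $(C_{i\pi})_\pi$ span $\R^{24}$, and the determinant is not identically zero.
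\end{proof}

This shows that a block of fixed size suffices to eliminate three-way effects. We make no claim about identification from this moment function.

\section{Conclusion}\label{sec:conc}

Unrestricted group-by-period effects can be removed from the dynamic logit model without any periods beyond those needed in the one-way case. The price is four members per group. For that case we have found all moment conditions and shown that they deliver point identification and root-$n$ estimation. With two members, no number of periods is enough. The shortest panel that works for three members, and the finite-sample performance of the estimators, remain to be studied.

\appendix
\section{Proofs}

For given $(y_0,x,\theta)$, write $a_j=e^{\alpha_j}$, $b_t=e^{\lambda_t}$ and $u_{jt}=\pi_{jt}a_jb_t$, where $\pi_{j1}=\exp(x_{j1}'\beta+y_{j0}\gamma)$ and $\pi_{jt}=\exp(x_{jt}'\beta)$ for $t\ge2$.

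\subsection{Proof of Lemma~\ref{lem:HW}}

Drop $j$, and note that $\sigma s=u_2/u_3$ and $\rho r=u_3/u_1$. Multiply the $k$th entry of the conditional mean of $c^{(q)}$ by $(1+u_1)v_k(\lambda)$. For $q=0$ and $q=1$, respectively, the result is
\begin{equation}\label{means}
\begin{aligned}
&\left(-\tfrac{u_2+u_3+u_2u_3}{(1+u_2)(1+u_3)},\ \tfrac{u_2}{(1+u_2)(1+u_3)},\ \tfrac{u_3}{(1+gu_2)(1+u_3)},\ \tfrac{gu_2u_3}{(1+gu_2)(1+u_3)}\right),\\[4pt]
&\left(\tfrac{u_2}{(1+u_2)(1+gu_3)},\ \tfrac{u_2^2}{(1+u_2)(1+gu_3)},\ \tfrac{gu_2u_3}{(1+gu_2)(1+gu_3)},\ -\tfrac{u_2(1+gu_2+gu_3)}{(1+gu_2)(1+gu_3)}\right).
\end{aligned}
\end{equation}
The entries of each vector sum to zero. \qed

\subsection{A static form of the likelihood}

Define
\[
R_{jt}=u_{jt}\,\frac{1+u_{j,t+1}}{1+gu_{j,t+1}}\quad(t<T),\qquad R_{jT}=u_{jT}.
\]
Call a polynomial \emph{multi-affine} if it has degree at most one in each variable. The next lemma rearranges the factorization of Dobronyi et al.\ (2021). Part (ii) is the known one-way count, which we prove because we need it at every $x$.

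\begin{lemma}\label{lem:static}
(i) Moment conditions exist if and only if some nonzero multi-affine polynomial in the $R_{jt}$, with constant coefficients, vanishes for all positive $(a,b)$.

(ii) Let $\gamma\ne0$ and fix $\lambda$. As $\alpha_j$ varies, the probability vectors of member $j$ span a subspace $V_j(\lambda)\subset\R^{2^T}$ of dimension $2T$.
\end{lemma}

\begin{proof}
For $t\ge2$, the transition probability of a member is
\[
\frac{g^{y_ty_{t-1}}u_t^{y_t}}{1+u_t}\left(\frac{1+u_t}{1+gu_t}\right)^{y_{t-1}} .
\]
Hence $p(y\mid\cdot)$ equals $\prod_{j,t}R_{jt}^{y_{jt}}$ times a positive factor free of $y$ and a positive factor free of $(a,b)$. This gives (i).

For (ii), let $\mathcal P_d$ be the polynomials in $a$ of degree at most $d$. After clearing denominators, the functions $\prod_tR_t^{y_t}$ span the product of $\mathcal P_1$ with the spaces $\mathcal L_t=\mathrm{span}\{1+gu_t,\ a(1+u_t)\}$, $t=2,\dots,T$. Because $g\neq1$, the two generators of $\mathcal L_t$ are coprime. So $\mathcal P_1\mathcal L_t$ has dimension four and equals $\mathcal P_3$. It follows that $\mathcal P_d\mathcal L_t=\mathcal P_{d+2}$ for $d\ge1$, and the whole product is $\mathcal P_{2T-1}$.
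\end{proof}

We identify $m$ with the multilinear form $\sum_ym(y)\prod_jp_j(y_j)$ in vectors $p_1,\dots,p_J\in\R^{2^T}$. Then $m$ is valid if and only if it vanishes on $V_1(\lambda)\times\dots\times V_J(\lambda)$ for every $\lambda$.

\subsection{Proof of Theorem~\ref{th:17}}

We regard $P=(P_0,P_1,P_2)$ and $Q=(Q_0,Q_1,Q_2)$ as linear functions of a member's vector $p_j\in\R^8$. Direct calculation gives
\begin{align*}
\tilde c^{(0)}&:=c^{(0)}+c^{(1)}=(P_1,P_2,Q_1,Q_2),\\
\tilde c^{(1)}&:=-(c^{(0)}+gc^{(1)})/\sigma=(P_0,P_1,Q_0,gQ_1).
\end{align*}
By Lemma~\ref{lem:HW}, every probability vector satisfies
\begin{equation}\label{PQ}
\begin{gathered}
\varphi_s(P)+r\,\psi_s(Q)=0,\quad\text{where}\\
\varphi_s(P)=(P_1+sP_2,\ P_0+sP_1),\qquad \psi_s(Q)=(Q_1+sQ_2,\ Q_0+gsQ_1).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 1: validity.} It remains to treat $D^*$. Solve \eqref{PQ} for $P_2$ and $P_0$ and substitute. This gives
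\[
\det(P_1,P_2,Q_0,Q_1)=-r\det(P_1,Q_0,Q_1,Q_2)=-\det(P_0,P_1,Q_1,Q_2),
\]
so $D^*$ is valid.

\medskip\noindent\emph{Step 2: there are no moment conditions for $J\le3$.} From now on $g\ne1$. Then $(p_j(000),p_j(111),P,Q)$ are coordinates on $\R^8$. By Lemma~\ref{lem:static}(ii), $V_j(\lambda)$ is exactly the six-dimensional solution space of \eqref{PQ}.

Let $m$ be valid for $J\le4$ members, and suppose inductively that there are no moment conditions for $J-1$ members. (For $J-1=0$ this is trivial.) Each $V_j(\lambda)$ contains the unit vectors at $000$ and $111$. Inserting one of them for member $j$ leaves a valid function for the other members, which must be zero. Hence $m$ depends only on the coordinates $(P,Q)$ of each member. Write
\[
m=\sum_{S\subset\{1,\dots,J\}}m_S,
\]
where $m_S$ is linear in $Q$ for the members in $S$ and linear in $P$ for the others.

Let $V_s\subset\R^6$ be the solution space of \eqref{PQ} for $r=1$. If $(P,Q)\in V_s$, then $(P,Q/r)$ solves \eqref{PQ} for general $r$. Comparing powers of $r$ shows that, for each $k$, the sum of the $m_S$ with $|S|=k$ vanishes on $V_s^J$ for all $s>0$.

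The maps $\varphi_s$ and $\psi_s$ are onto $\R^2$, so $V_s$ projects onto all values of $P$ and onto all values of $Q$. Therefore $m_S=0$ if $|S|\in\{0,J\}$. The kernels of $\varphi_s$ and $\psi_s$ are spanned by
\[
e(s)=(s^2,-s,1)\qquad\text{and}\qquad f(s)=(gs^2,-s,1).
\]
For $k=1$, insert $(0,f(s))\in V_s$ for member $j$. Only $m_{\{j\}}$ survives, and the $P$-coordinates of the other members are arbitrary. Since the vectors $f(s)$ span $\R^3$, we get $m_{\{j\}}=0$. Inserting $(e(s),0)$ shows in the same way that $m_S=0$ if $|S|=J-1$. Thus $m=0$ for $J\le3$. For $J=4$, only the terms with $|S|=2$ remain.

\medskip\noindent\emph{Step 3: the form of $m_S$ for $J=4$.} For $\iota\in\{0,1\}^4$, let $\tilde D^\iota$ be the determinant with rows $\tilde c_j^{(\iota_j)}$. The $\tilde D^\iota$ span the same space as the $D^{(q)}$. Laplace expansion gives $\tilde D^\iota=\sum_{|S|=2}L_S^\iota$, where $L_S^\iota$ is the signed product of the minor in rows $S$ and columns $3,4$ with the complementary minor.

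Inserting $(0,f(s))$ for both members in $S$ shows that $m_S$ vanishes whenever its two $Q$-arguments equal $f(s)$. The tensors $f(s)\otimes f(s)$ span a five-dimensional space, so the bilinear forms with this property form a space of dimension four. A basis consists of the four minors in columns $3,4$:
\[
Q_1Q_2'-Q_2Q_1',\quad gQ_1Q_1'-Q_2Q_0',\quad Q_0Q_2'-gQ_1Q_1',\quad g(Q_0Q_1'-Q_1Q_0').
\]
The same argument applies to the two $P$-arguments and the minors in columns $1,2$. Hence $m_S=\sum_\iota w^S_\iota L_S^\iota$ for unique coefficients $w^S_\iota$. We record these in the multi-affine polynomial $w^S(t)=\sum_\iota w_\iota^S\prod_jt_j^{\iota_j}$.

\medskip\noindent\emph{Step 4: the count.} Let $\{i,j,k,l\}=\{1,2,3,4\}$. Insert $(0,f(s))$ for member $i$ and $(e(s),0)$ for member $l$. For members $j$ and $k$, insert elements of $V_s$ with $\psi_s(Q)=(1,t_j)$ and $\varphi_s(P)=(1,t_k)$, respectively. Only $S=\{i,j\}$ and $S=\{i,k\}$ survive. With a sign that does not depend on $\iota$,
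\[
L^\iota_{ij}=\pm(-gs)^{\iota_i}(-s)^{\iota_l}t_j^{\iota_j}t_k^{\iota_k},
\]
and $L^\iota_{ik}=-L^\iota_{ij}$ because $\tilde D^\iota$ is valid. So $w^{ij}-w^{ik}$ vanishes at $t_i=-gs$, $t_l=-s$, and is divisible by $t_i-gt_l$.

We can therefore write
\[
w^{ij}-w^{ik}=(t_i-gt_l)F(t_j,t_k),\qquad w^{ij}-w^{il}=(t_i-gt_k)F'(t_j,t_l),
\]
with $F$ and $F'$ multi-affine. The difference of these two polynomials vanishes at $t_i=gt_j$, so $(t_j-t_l)F=(t_j-t_k)F'$. This forces $F=\tau_i(t_j-t_k)$ and $F'=\tau_i(t_j-t_l)$ for a constant $\tau_i$. Thus, for every arrangement of the indices,
\begin{equation}\label{tau}
w^{ij}-w^{ik}=\tau_i\,(t_i-gt_l)(t_j-t_k).
\end{equation}
Add the three versions of \eqref{tau} obtained by permuting $(i,j,k)$ cyclically. The left sides cancel, and the coefficient of $t_it_j$ gives $\tau_i=\tau_j$. So $m$ is determined by the sixteen coefficients of $w^{12}$ and one constant $\tau$, and the dimension is at most seventeen.

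For $\tilde D^\iota$, every $w^S$ equals the monomial $\prod_jt_j^{\iota_j}$, and $\tau=0$. For $D^*$, we have $w^S=g^{-1}\prod_{j\in S}t_j+\prod_{j\notin S}t_j$, which gives $\tau=1/g$. The seventeen functions are therefore linearly independent. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Fix $x$, $\alpha$ and $\lambda$. Let $\delta=\beta-\beta_0$, $\eta=\gamma-\gamma_0$ and $\kappa=e^\eta$.

\medskip\noindent\emph{Step 1: the expected rows.} Evaluate \eqref{means} at $\theta_0$ for member $j$ with $q=q_j$, and divide by the third entry. This gives a vector $(\xi_j,h_j,1,\zeta_j^0)$ whose entries sum to zero. Both $-\xi_j$ and $\zeta_j^0$ have signs $(+,-,+,-)$ for $j=1,\dots,4$. Moreover,
\[
h_j=s\exp(x_{j,23}'\beta_0-q_j\gamma_0)\,\frac{1+e^{\gamma_0}u_{j2}}{1+u_{j2}},
\]
where the last factor lies between $1$ and $e^{\gamma_0}$.

Put $\mu_j=\exp(x_{j,23}'\delta)$, $\chi_j=\exp(x_{j,31}'\delta-y_{j0}\eta)$ and $f_j=\mu_j\kappa^{1-q_j}$. By \eqref{rows}, evaluating the row at $\theta$ instead of $\theta_0$ multiplies its entries by $(1,\ \mu_j\kappa^{-q_j},\ \chi_j,\ f_j\chi_j)$. Hence $\overline D(\theta)$ is a positive continuous function of $\theta$ times the determinant $\mathcal D$ with rows
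\[
(\xi_j/\chi_j,\ H_j,\ 1,\ \zeta_j),\qquad H_j=\mu_j\kappa^{-q_j}h_j,\qquad \zeta_j=f_j\zeta_j^0 .
\]
Since $\xi_j+h_j+1+\zeta_j^0=0$, the first entry equals $-(\zeta_j+\kappa H_j+f_j)/e_j$, where $e_j=f_j\chi_j$. With $\varepsilon_j=x_{j,21}'\delta$, our choice of $q$ and $y_0^*$ gives
\[
(\log e_1,\dots,\log e_4)=(\varepsilon_1+\eta,\ \varepsilon_2,\ \varepsilon_3,\ \varepsilon_4-\eta).
\]
Condition (a) implies $H_{j+1}/H_j>2$ and $h_{j+1}/h_j>2$.

\medskip\noindent\emph{Step 2: the cofactors.} Let $n_j$ be the cofactors of the first column. They are orthogonal to the other columns:
\[
\sum_j n_j=\sum_j n_jH_j=\sum_j n_j\zeta_j=0 .
\]
The signs of $\zeta_j$ and the ordering of $H_j$ give
\begin{align*}
n_1&=-\zeta_2(H_4-H_3)+\zeta_3(H_4-H_2)-\zeta_4(H_3-H_2)>0,\\
n_4&=\zeta_1(H_3-H_2)-\zeta_2(H_3-H_1)+\zeta_3(H_2-H_1)>0.
\end{align*}
Consequently at least one of $n_2$ and $n_3$ is negative.

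\medskip\noindent\emph{Step 3: an interpolation.} Let $L$ be the affine function with $L(H_2)=\mu_2$ and $L(H_4)=\mu_4$. Put $\ell_j=L(H_j)$ and $\Delta=\max_{j,l}|\log(\mu_j/\mu_l)|$, so that $\Delta\le\sum_kd_k(x)|\delta_k|$. We claim that, for $j\in\{1,3\}$,
\begin{equation}\label{ell}
\ell_j>0\qquad\text{and}\qquad|\log(\ell_j/\mu_j)|\le2\Delta .
\end{equation}
This is clear for $\ell_3$, which lies between $\mu_2$ and $\mu_4$. The number $\ell_1$ lies between $\mu_2$ and
\[
L(0)=\mu_2\,\frac{1-h_2/h_4}{1-H_2/H_4}.
\]
Both $h_2/h_4$ and $H_2/H_4$ are below $1/2$, and their quotient is $\mu_4/\mu_2$. The derivative of $\log(1-z)$ with respect to $\log z$ is at most one in absolute value for $z\le1/2$. So $|\log(L(0)/\mu_2)|\le\Delta$, which proves \eqref{ell}.

\medskip\noindent\emph{Step 4: summation by parts.} Let $w_j=-(\zeta_j+\kappa H_j+\ell_j)$. Then $\sum_jn_jw_j=0$. We have $w_j<0$ for $j=1,3$, and $w_j=f_j\xi_j>0$ for $j=2,4$. Define $\hat e_j=e_j$ for $j=2,4$, and
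\[
\hat e_j=e_j\,\frac{\zeta_j+\kappa H_j+\ell_j}{\zeta_j+\kappa H_j+f_j}\qquad\text{for }j=1,3 .
\]
The first column of $\mathcal D$ then has entries $w_j/\hat e_j$. With $\Sigma_k=\sum_{j\le k}n_jw_j$,
\begin{equation}\label{abel}
\mathcal D=\sum_{j=1}^4\frac{n_jw_j}{\hat e_j}=\sum_{k=1}^3(-\Sigma_k)\left(\frac1{\hat e_{k+1}}-\frac1{\hat e_k}\right).
\end{equation}
Here $\Sigma_1=n_1w_1<0$ and $\Sigma_3=-n_4w_4<0$. If $n_2<0$, then $\Sigma_2<\Sigma_1$. If $n_3<0$, then $\Sigma_2<\Sigma_3$. So all three weights $-\Sigma_k$ are positive.

\medskip\noindent\emph{Step 5: monotonicity of $\hat e_j$.} For $j=1,3$, the ratio $\hat e_j/e_j$ lies between $1$ and $\ell_j/(\kappa\mu_j)$. By \eqref{ell}, there are $t_1,t_3\in[0,1]$ and $o_1,o_3\in[-2\Delta,2\Delta]$ such that
\[
(\log\hat e_1,\dots,\log\hat e_4)=(\varepsilon_1+t_1\eta+o_1,\ \ \varepsilon_2,\ \ \varepsilon_3-t_3\eta+o_3,\ \ \varepsilon_4-\eta).
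\]
In case (i), we have $\eta\ge0$, and condition (b) gives $\varepsilon_j-\varepsilon_{j+1}\ge2\Delta$ for $j=1,2,3$. So $\hat e_j$ is nonincreasing in $j$. Since $2\Delta\le(\varepsilon_1-\varepsilon_4)/3$,
\[
\log(\hat e_1/\hat e_4)\ \ge\ \eta+\tfrac23\sum_k|\delta_k|\,|x_{1,21,k}-x_{4,21,k}|\ =:\ N(\theta)>0 .
\]
By \eqref{abel}, $\mathcal D\ge\min_k(-\Sigma_k)\,N(\theta)/\hat e_1>0$, which proves (i). In case (ii), $\hat e_j$ is nondecreasing and $\hat e_1<\hat e_4$ by the same calculation, so $\mathcal D<0$.

Finally, in case (i) we have shown that $\overline D(\theta)/N(\theta)$ is bounded below by a positive continuous function on $\Theta$. Since $\overline D(\theta_0)=0$, letting $\theta\to\theta_0$ along the coordinate directions gives (iii). \qed

\subsection{Proof of Theorem~\ref{th:id}}

Theorem~\ref{th:17} gives $\E M(\theta_0)=0$. For $\theta\ne\theta_0$, choose $\nu$ so that every $\nu_k(\beta_k-\beta_{0k})$ has the same weak sign as $\gamma-\gamma_0$. By Lemma~\ref{lem:sign} and iterated expectations, $\E M_\nu(\theta)\ne0$. An observationally equivalent parameter would solve the same moment conditions, so (i) follows.

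Because $X$ and $\Theta$ are bounded, so are $M$ and its derivatives, and we may differentiate under the expectation. By Lemma~\ref{lem:sign}(iii), row $\nu$ of $G$ has the strict sign pattern $(\nu_1,\dots,\nu_K,+)$. Given $z\in\R^{K+1}\setminus\{0\}$, change its sign if necessary so that $z_{K+1}\ge0$, and choose $\nu$ with $\nu_kz_k\ge0$ for all $k$. Then $(Gz)_\nu>0$, which proves (ii).

Part (iii) is the standard result for GMM with a compact parameter space, an interior and unique root, bounded smooth moment functions and a Jacobian of full rank (Newey and McFadden, 1994, Theorems 2.6 and 3.4). \qed

\subsection{Proof of Theorem~\ref{th:exist}}

A valid function remains valid when members or later periods are added and ignored. So the first claim in (iii) follows from Theorem~\ref{th:17}, and it suffices to prove (i) for $J=2$. For $T\le2$, Lemma~\ref{lem:static}(ii) gives $V_j(\lambda)=\R^{2^T}$, so $m=0$. The case $J=T=3$ is Step 2 of the proof of Theorem~\ref{th:17}. Two cases remain.

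\medskip\noindent\emph{Two members.} Let $\mathcal V_t$ be the real span of the multi-affine monomials in $\{R_{j\tau}:\tau\ge t\}$, with $\mathcal V_{T+1}=\R$. Let $\mathcal F_t$ be the field of rational functions of $a_1,a_2,b_t,\dots,b_T$. Every element of $\mathcal V_t$ has the form
\begin{equation}\label{expand}
f_0+R_{1t}f_1+R_{2t}f_2+R_{1t}R_{2t}f_3,\qquad f_0,\dots,f_3\in\mathcal V_{t+1}.
\end{equation}
Since $R_{jt}/b_t\in\mathcal F_{t+1}$, this is a polynomial in $b_t$ of degree at most two over $\mathcal F_{t+1}$. Put $N_{jt}=1+u_{jt}$ and $E_{jt}=1+gu_{jt}$. As polynomials in $b_t$, the four factors $N_{1t},N_{2t},E_{1t},E_{2t}$ have distinct roots, because $g\ne1$ and $a_1/a_2$ is not constant.

We first prove the following claim by downward induction on $t$.

\smallskip
\emph{Let $U_1$ and $U_2$ each be a product of one of $N_{1t},E_{1t}$ and one of $N_{2t},E_{2t}$. If $h\in\mathcal F_{t+1}$ and $ha_kU_k\in\mathcal V_t$ for $k=1,2$, then $h=0$.}
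\smallskip

Comparing constant terms in $b_t$ with \eqref{expand} gives $ha_1,ha_2\in\mathcal V_{t+1}$. If $t=T$, both are constants, so $h=0$. If $t<T$, comparing the coefficients of $b_t^2$ also gives
\[
ha_1\,E_{1,t+1}E_{2,t+1}\in N_{1,t+1}N_{2,t+1}\,\mathcal V_{t+1}.
\]
So $ha_1$, which has degree at most two in $b_{t+1}$, is divisible by $N_{1,t+1}N_{2,t+1}$. Thus $h=h'N_{1,t+1}N_{2,t+1}$ with $h'\in\mathcal F_{t+2}$. The claim at $t+1$ gives $h'=0$, which completes the induction.

Now suppose that \eqref{expand} vanishes. Comparing powers of $b_t$ gives $f_0=f_3=0$ and $R_{1t}f_1+R_{2t}f_2=0$. If $t=T$, then $f_1$ and $f_2$ are constants and must be zero. If $t<T$, the last equation reads
\[
\pi_{1t}a_1N_{1,t+1}E_{2,t+1}\,f_1=-\pi_{2t}a_2N_{2,t+1}E_{1,t+1}\,f_2 .
\]
By coprimality and the degree bound, there is $h\in\mathcal F_{t+2}$ with
\[
\pi_{1t}f_1=ha_2N_{2,t+1}E_{1,t+1},\qquad \pi_{2t}f_2=-ha_1N_{1,t+1}E_{2,t+1}.
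\]
The claim gives $h=0$, so $f_1=f_2=0$. By downward induction on $t$, the $4^T$ multi-affine monomials are linearly independent. Lemma~\ref{lem:static}(i) then proves (i).

\medskip\noindent\emph{Three members and $T=23$.} For $t<T$, let $\xi_t,\phi_t\in\R^3$ have entries $\xi_{jt}=R_{jt}/(\pi_{jt}a_j)$ and $\phi_{jt}=\pi_{j,t+1}a_j$. Let $\phi_t\xi_t$ be their entrywise product, and let $\mathbf 1$ be the vector of ones. The definition of $R_{jt}$ says that
\[
\xi_t-b_t\mathbf 1+gb_{t+1}\,\phi_t\xi_t-b_tb_{t+1}\phi_t=0 .
\]
Define
\[
F_t=\det(\xi_t,\mathbf 1,\phi_t),\qquad G_t=\det(\phi_t\xi_t,\mathbf 1,\phi_t),\qquad H_t=\det(\xi_t,\phi_t\xi_t,\phi_t).
\]
Taking determinants of the vector identity with $(\mathbf 1,\phi_t)$ and with $(\phi_t\xi_t,\phi_t)$ gives $F_t=-gb_{t+1}G_t$ and $H_t=-b_tG_t$. Hence, for $t\le T-2$,
\begin{equation}\label{block}
F_tG_{t+1}-g\,G_tH_{t+1}=0 .
\end{equation}

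View the left side of \eqref{block} as a formal expression in $a$ and the $R_{j\tau}$. It is free of $b$ and multi-affine in the $R_{j\tau}$ of periods $t$ and $t+1$. It is nonzero, because its two terms are nonzero and have different degrees in the variables of period $t+1$. The effects $a$ enter $F_t$ and $H_t$ only through the ratios $a_k/a_j$ with $j\ne k$, and they enter $G_t$ only through the $a_k$. So \eqref{block} is linear in twelve monomials: three of the form $a_k$, six of the form $a_k^2/a_j$, and three of the form $a_ka_l/a_j$, where $j,k,l$ are distinct. Collect these in a vector $z(a)\in\R^{12}$.

Use \eqref{block} for $t=1,3,\dots,21$, and add the identity $\pi_{2T}a_2R_{1T}-\pi_{1T}a_1R_{2T}=0$. This gives twelve identities $c_i(R)\,z(a)=0$. Each $c_i$ is a nonzero row of multi-affine polynomials, and different rows involve disjoint sets of variables.

Let $S_i\subset\R^{12}$ be the span of the values of $c_i$ when its variables are unrestricted. Choose a minimal nonempty set $\mathcal I$ such that $S=\sum_{i\in\mathcal I}S_i$ has dimension at most $|\mathcal I|$. Such a set exists because there are twelve rows. By minimality, $\dim S=|\mathcal I|$, and any $k$ of the spaces $S_i$, $i\in\mathcal I$, span a space of dimension at least $k$.

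Rado's (1942) theorem states that finitely many sets of vectors have a linearly independent system of representatives if any $k$ of the sets span a space of dimension at least $k$. The rows $c_i$, $i\in\mathcal I$, can therefore take linearly independent values. Their determinant in a basis of $S$ is thus a nonzero multi-affine polynomial.

When $R$ is generated by the model, these rows are all orthogonal to $z(a)$. The monomials in $z(a)$ are linearly independent, so $z(a)$ is not orthogonal to $S$ for a dense set of $a$. The determinant vanishes on that set and, by continuity, for all $(a,b)$. Lemma~\ref{lem:static}(i) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

Fix $(y_0,x)$ and write $\omega=(\alpha,\lambda)$. Let $p_\theta(\omega)$ be the vector of model probabilities, $\Pi$ the true conditional distribution of $\omega$, and $\mathcal U$ the ball in the statement. Since $p_\theta$ is analytic in $\omega$, Theorem~\ref{th:exist} implies that
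\[
\Gamma_\theta=\int_{\mathcal U}p_\theta(\omega)p_\theta(\omega)'\,d\omega
\]
is positive definite when $\gamma\ne0$. By continuity, $\Gamma_\theta^{-1}$ is bounded uniformly over bounded $x$ and over $\theta$ near $\theta_0$. Define
\[
h_\theta(\omega)=p_\theta(\omega)'\,\Gamma_\theta^{-1}\int(p_{\theta_0}-p_\theta)\,d\Pi,\qquad d\Pi_\theta=d\Pi+1_{\mathcal U}\,h_\theta\,d\omega .
\]
Then $\int p_\theta\,d\Pi_\theta=\int p_{\theta_0}\,d\Pi$. Summing this identity over outcomes shows that $\Pi_\theta$ has total mass one. The vector $p_\theta$ is Lipschitz in $\theta$, uniformly in $\omega$ and bounded $x$, so $h_\theta\to0$ uniformly as $\theta\to\theta_0$. For $\theta$ close to $\theta_0$, $\Pi_\theta$ is therefore a probability distribution at every $(y_0,x)$, and $(\theta,\Pi_\theta)$ reproduces the distribution of the data. \qed

\end{document}
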